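\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THM}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Covariance Decides Whether a Log-concave Field\\ on a Nonamenable Graph Is a Factor of IID}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonamenable graph, it is rarely known whether a given invariant random field is a factor of IID. For Gaussian fields, the answer can be read off the covariance. We prove that the same is true of all log-concave fields. On any countable group and any unimodular quasi-transitive graph, such a field is a factor of IID if and only if the Gaussian field with the same covariance is one. In particular, every invariant extremal Gibbs measure of a convex interaction is a factor of IID, with no assumption of smoothness, uniform convexity, monotonicity or uniqueness. The factor map is the reverse process of a score-based diffusion model. The key estimate is a dimension-free bound on the Jacobian of this process in every fixed direction. It combines the stability argument of Kwon, Fan and Lee with the recently proved Kannan--Lov\'asz--Simonovits inequality.
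\end{abstract}

\section{Introduction}

A random field on a graph is a \emph{factor of IID} if it can be computed from independent labels on the vertices by a rule that commutes with the symmetries of the graph. On amenable groups, Ornstein theory characterizes these fields \cite{OW}. No comparable theory exists on trees or other nonamenable graphs, and deciding which invariant fields are factors of IID there is a basic open problem \cite{Lyons}.

Even single models are difficult. For the free Ising model on a regular tree, Nam, Sly and Zhang \cite{NSZ} built a factor beyond the uniqueness regime by solving an infinite system of stochastic differential equations. The sharp threshold was found only recently \cite{OAI1}, and so was the answer for strongly Rayleigh processes \cite{OAI2}. Among real-valued fields, the class with a complete answer is the Gaussian one, where the factor can be taken to be linear \cite{BV}.

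The natural nonlinear extension of the Gaussian class is the log-concave class. It contains Gibbs measures of convex interactions and limits of uniform measures on polytopes. This leads to our question: \emph{which log-concave fields on a nonamenable graph are factors of IID?}

Our approach comes from generative modeling. A score-based model turns independent Brownian motions into a sample. Kwon, Fan and Lee \cite{KFL} showed that this procedure is stable in the Wasserstein distance. Their bound contains no dimension, and it asks only for a one-sided Lipschitz condition on one of the two scores being compared. The score of a log-concave law satisfies this condition with constant zero. We use their argument to show that the sampler remains a function of its noise in infinite dimensions, which gives the following answer.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering An invariant log-concave field is a factor of IID exactly when the Gaussian field with the same covariance is.}}
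\end{center}

Our contributions are the following.
\begin{itemize}
\item (Theorem~\ref{thm:main} \& Corollaries~\ref{cor:suff}, \ref{cor:gibbs}) We prove this criterion on all countable groups and all unimodular quasi-transitive graphs. Square-summable correlations or a trivial tail suffice.
\item (Theorem~\ref{thm:strong}) When the covariance is a bounded operator, the infinite-dimensional reverse process is determined by its driving noise. The resulting factor map obeys a universal Sobolev bound.
\item (Theorem~\ref{thm:jac}) In finite dimensions, we bound the Jacobian of the reverse process in each fixed direction by a universal constant. The earlier dimension-free bound \cite{KL} controls the average over directions, which is not enough without amenability.
\item (Theorem~\ref{thm:split}) Every invariant log-concave field is the independent sum of a factor of IID and a field determined linearly by the tail.
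\end{itemize}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $|\cdot|_{\HS}$ for the Hilbert--Schmidt norm, and $\|Z\|=(\E|Z|^2)^{1/2}$. The standard basis vectors are $e_v$, and $a\vee b=\max(a,b)$. A law on $\R^n$ is log-concave if it has a log-concave density on some affine subspace. This class is closed under linear images and weak limits. All $\sigma$-fields are completed.

\section{Preliminaries and related works}
\label{sec:pre}

In this section, $X$ is a centered log-concave vector in $\R^n$ with law $\mu$ and covariance $\Sigma\preceq\Id$. We use the Kannan--Lov\'asz--Simonovits (KLS) inequality \cite[Theorem 1.1]{BKL}; see \cite{BK} for another proof. It states that there is a universal constant $K\ge1$ such that
\begin{equation}
\label{eq:kls}
\Var f(X)\le K\,\E|\nabla f(X)|^2
\end{equation}
for all locally Lipschitz $f\in L^2(\mu)$.

\subsection{The forward process}

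Let $B$ be a standard Brownian motion independent of $X$, and put
\[
Y_t=tX+B_t .
\]
Then $Y_t/t$ is $X$ plus Gaussian noise of variance $1/t$. Thus decreasing $t$ runs the forward (noising) process, and increasing $t$ runs the reverse process.

Given $(Y_r)_{r\le t}$ with $Y_t=y$, the law of $X$ is proportional to $e^{y\cdot x-t|x|^2/2}\mu(dx)$. We mark moments under this law by the subscript $t,y$. The Brascamp--Lieb inequality \cite{BL} gives
\begin{equation}
\label{eq:bl}
\Var_{t,y}f\le t^{-1}\,\E_{t,y}|\nabla f|^2 .
\end{equation}

\subsection{The reverse process and its innovations}

Let $m_t(y)=\E_{t,y}X$, and for Lipschitz $f$ let $Q_tf(y)=\E_{t,y}f$. Differentiating in $y$ gives
\begin{equation}
\label{eq:der}
\nabla Q_tf=\Cov_{t,y}(f,X),\qquad \nabla^2Q_tf=\Cov_{t,y}\big(f,(X-m_t(y))^{\otimes2}\big).
\end{equation}
In particular, $\nabla m_t=\Cov_{t,y}(X)$, and $0\preceq\nabla m_t\preceq\Id/t$ by \eqref{eq:bl}. The score of $Y_t$ is $m_t(y)-y/t$, so its one-sided Lipschitz constant is at most zero.

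By filtering theory \cite{FKK}, the \emph{innovation process}
\begin{equation}
\label{eq:innov}
W_t=Y_t-\int_0^tm_r(Y_r)\,dr
\end{equation}
is a Brownian motion in the filtration of $Y$, and
\begin{equation}
\label{eq:filter}
Q_tf(Y_t)=\E f(X)+\int_0^t\nabla Q_rf(Y_r)\cdot dW_r .
\end{equation}
Equation \eqref{eq:innov} is the reverse SDE $dY=m_t(Y)\,dt+dW$. Put $A_t=\nabla m_t(Y_t)$. The Jacobian of the flow of this SDE from time $s>0$ to time $t\ge s$ solves
\begin{equation}
\label{eq:J}
\partial_tJ_{s,t}=A_tJ_{s,t},\qquad J_{s,s}=\Id .
\end{equation}

\subsection{The stability estimate}

Theorem 1 of \cite{KFL} bounds the Wasserstein distance between two reverse processes by a weighted time integral of the $L^2$ mismatch of their scores, plus an initial term. The weight is an integrating factor built from the one-sided Lipschitz constant of one score. The mismatch is evaluated along the \emph{other} process. We use the pathwise form of this estimate, in which the integrating factor is $t/r$.

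\begin{lem}
\label{lem:stab}
If $\dot\xi_r=A_r\xi_r+b_r$ on $[s,t]$, then
\[
|\xi_t|\le\frac ts|\xi_s|+\int_s^t\frac tr|b_r|\,dr .
\]
In particular, the operator norm of $J_{s,t}$ is at most $t/s$.
\end{lem}

\begin{proof}
Since $A_r\preceq\Id/r$, we have $\frac{d}{dr}(|\xi_r|/r)\le|b_r|/r$ for almost every $r$.
\end{proof}

\subsection{Related works}

\paragraph{Factors of IID}
Backhausz and Vir\'ag \cite{BV} determined the spectral measures of factors of IID on transitive graphs and realized each of them by a linear factor. Their theorem does not say whether a given non-Gaussian field is a factor. The idea of using the innovations \eqref{eq:innov} as the IID labels is due to Nam, Sly and Zhang \cite{NSZ}. Their result and those of \cite{OAI1,OAI2} concern two-valued spins. Testing for a strong solution through its Wiener chaos expansion goes back to Veretennikov and Krylov \cite{VK}; see also \cite{LR}.

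\paragraph{Stochastic localization}
The process $Y$ is Eldan's stochastic localization \cite{Eldan}, whose relation to diffusion models is explained in \cite{Mon}. For isotropic log-concave laws, Mikulincer and Shenfeld \cite{MS} bounded moments of the derivative of the map $W\mapsto X$ by powers of $\log n$. Klartag and Lehec \cite{KL} proved $\E|J_{0,1}|_{\HS}^2=O(n)$ in their solution of the thin-shell problem. Neither bound passes to a nonamenable limit. The first diverges. The second is an average over a finite set of sites, and only a small fraction of such a set lies far from its boundary.

\section{Log-concave fields as factors of IID}

The proofs are in Appendices~\ref{app:main}--\ref{app:split}, and Section~\ref{sec:idea} outlines them.

\subsection{Assumptions}

Let $\Gamma$ be a group of permutations of a countably infinite set $V$. It acts on configurations by $(\gamma x)_v=x_{\gamma^{-1}v}$.

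\textbf{(A1)} There are finitely many orbits, with representatives $o_1,\dots,o_q$. There are weights $w_i>0$ with sum $1$ such that the \emph{mass transport principle}
\begin{equation}
\label{eq:mtp}
\sum_iw_i\sum_{v\in V}\phi(o_i,v)=\sum_iw_i\sum_{v\in V}\phi(v,o_i)
\end{equation}
holds for every $\phi:V\times V\to[0,\infty]$ with $\phi(\gamma u,\gamma v)=\phi(u,v)$ for all $\gamma,u,v$. We put $w_*=\min_iw_i$.

This holds for any countably infinite group acting on $\Gamma\times\{1,\dots,q\}$. It also holds for any closed unimodular quasi-transitive group of automorphisms of an infinite, connected, locally finite graph \cite[Section 8.2]{LP}, such as the automorphism group of a regular tree.

\textbf{(A2)} $X=(X_v)_{v\in V}$ is a real random field with $\Gamma$-invariant law, and all its finite-dimensional marginals are log-concave.

We call $X$ a \emph{factor of IID} if it has the law of $\Phi(U)$, where $(U_v)_{v\in V}$ is IID, $\Phi$ is measurable, and $\Phi(\gamma U)=\gamma\Phi(U)$ almost surely for each $\gamma$. If $\Phi$ is also invertible almost everywhere, it is an \emph{isomorphism}.

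For finitely supported $a\in\ell^2(V)$, put $Sa=\sum_va_v(X_v-\E X_v)$. Define
\begin{equation}
\label{eq:Hs}
\mathcal H_s=\{\xi\in L^2:\ Sa^n\to\xi\text{ in }L^2\text{ for some finitely supported }a^n\text{ with }|a^n|\to0\}.
\end{equation}
The covariance of $X$ is \emph{closable} if $\mathcal H_s=\{0\}$, that is, if $S$ is a closable operator. This property depends only on the covariance.

\subsection{The main results}

\begin{THM}
\label{thm:main}
Under (A1) and (A2), the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is a factor of IID.
\item[(ii)] The centered Gaussian field with the covariance of $X$ is a factor of IID.
\item[(iii)] The covariance of $X$ is closable.
\item[(iv)] If $B=(B(v))_{v\in V}$ are IID Brownian motions independent of $X$, then the pair $(X,B)$ is isomorphic to an IID field.
\end{enumerate}
\end{THM}

\begin{cor}
\label{cor:suff}
Under (A1) and (A2), $X$ is a factor of IID if $\sum_v\Cov(X_u,X_v)^2<\infty$ for every $u$. The same holds if the tail $\sigma$-field $\bigcap_{\Lambda\text{ finite}}\sigma(X_v:v\notin\Lambda)$ is trivial.
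\end{cor}

\begin{cor}
\label{cor:gibbs}
Assume (A1). Let $X$ be an invariant real field with trivial tail. Suppose that for every finite $\Lambda$, the conditional law of $X_\Lambda$ given $X_{V\setminus\Lambda}$ is almost surely log-concave. Then $X$ is a factor of IID.
\end{cor}

Extremal Gibbs measures have trivial tails. Corollary~\ref{cor:gibbs} therefore covers every invariant extremal Gibbs measure of a convex interaction, including interactions with hard constraints.

\begin{rem}
Log-concavity cannot be dropped. IID centered Gaussians multiplied by a common nonconstant positive scale are uncorrelated, provided the scale is square integrable. This field is not even ergodic.
\end{rem}

We now describe the factor map. Let $B$ be as in (iv), and put
\[
Y_t(v)=tX_v+B_t(v),\qquad \F_t=\sigma(Y_r(v):r\le t,\ v\in V),
\]
\[
W_t(v)=Y_t(v)-\int_0^t\E[X_v\mid\F_r]\,dr .
\]
The $W(v)$ are continuous $(\F_t)$-martingales with the same covariations as the $B(v)$. By L\'evy's theorem they are independent Brownian motions. Let $\Pi_k$ be the orthogonal projection onto the $k$th Wiener chaos of $W$.

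\begin{THM}
\label{thm:strong}
Assume (A1) and (A2). Suppose that $X$ is centered and that $\|Sa\|\le|a|$ for all finitely supported $a$. Then $\sigma(W)=\sigma(X,B)$, and for every $v$,
\begin{equation}
\label{eq:sob}
\sum_{k\ge1}k\,\|\Pi_kX_v\|^2\le\frac{2L^2}{w_*},\qquad L:=52K .
\end{equation}
\end{THM}

\begin{rem}
The left side of \eqref{eq:sob} is the mean squared norm of the Malliavin derivative of $X_v$. For a transitive action, $w_*=1$, so the bound depends neither on the graph nor on the field.
\end{rem}

\subsection{Sensitivity of the reverse process}

Theorem~\ref{thm:strong} rests on a finite-dimensional estimate that involves no symmetry.

\begin{THM}
\label{thm:jac}
Let $X$ be a centered log-concave vector in $\R^n$ with covariance at most $\Id$. For every $\theta\in\R^n$ and $0<s\le t$,
\begin{equation}
\label{eq:jac}
\|J_{s,t}\theta\|\le L\,\frac{t\vee1}{s\vee1}\,|\theta| .
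\end{equation}
\end{THM}

The pathwise bound $t/s$ of Lemma~\ref{lem:stab} diverges as $s\to0$, while \eqref{eq:jac} does not.

\subsection{When the criterion fails}

For centered $X$, let $X^s_v$ be the orthogonal projection of $X_v$ onto the closed subspace $\mathcal H_s$, and let $X^r=X-X^s$. At the level of covariances, this is Simon's decomposition of a quadratic form \cite{Simon}.

\begin{THM}
\label{thm:split}
Assume (A1) and (A2), and let $X$ be centered. Then $X^r$ is a factor of IID, $X^s$ is measurable with respect to the tail of $X$, and $X^r$ and $X^s$ are independent.
\end{THM}

\section{Examples}

\paragraph{Regular trees}
On a regular tree, a covariance that is invariant under all automorphisms is determined by its spectral measure. By \cite{BV}, the corresponding Gaussian field is a factor of IID if and only if this measure is absolutely continuous with respect to the Kesten--McKay law. By Theorem~\ref{thm:main}, the same test decides every centered invariant log-concave field on the tree.

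\paragraph{Packing polytopes}
Let $\Gamma$ be an infinite, finitely generated, residually finite group. Let $G_k$ be the Cayley graphs of its quotients by a decreasing sequence of finite-index normal subgroups with trivial intersection. Take a uniform point of
\[
\{x\in[0,1]^{G_k}:\ x_u+x_v\le1\text{ whenever }u\sim v\},
\]
which is the continuous hard-core model of \cite{GR} with activity one, and lift it periodically to $\Gamma$. Then every subsequential limit is a factor of IID, whatever the degree.

To see this, give the coordinates independent fair signs on $G_k$. The result is uniform on the convex set $\{|x_u|+|x_v|\le1\text{ whenever }u\sim v\}$ and has uncorrelated coordinates. Any limit of its lifts is invariant, log-concave and uncorrelated. By Corollary~\ref{cor:suff} it is a factor of IID, and so is its coordinatewise absolute value.

\section{The main idea of the proofs}
\label{sec:idea}

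We must rule out that $X$ receives information from outside $W$. Such information could enter at time zero or from infinitely distant sites.

To control time zero, we compare the linearized reverse process with the deterministic path $\theta_r=e^{(r-s)\Sigma}\theta$. As in \cite{KFL}, the one-sided bound is used for one dynamics, and the mismatch is evaluated along the other:
\[
\|J_{s,1}\theta-\theta_1\|\le\int_s^1\frac1r\,\|(A_r-\Sigma)\theta_r\|\,dr .
\]
The matrix $A_r-\Sigma$ can be large, but here it meets only deterministic vectors. On these, \eqref{eq:kls} makes it of order $\sqrt r$ on average, so the integral converges. This gives Theorem~\ref{thm:jac}.

That theorem bounds the columns of $J$, which measure the effect of one input on all outputs. We need the rows, which measure the effect of all inputs on one output. We show that the Jacobians of the finite marginals converge to an equivariant operator, and then \eqref{eq:mtp} exchanges rows and columns.

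The row bound says that $Y_T(v)$ is close to a polynomial of bounded degree in the innovations of each large finite marginal. Finally, \eqref{eq:bl} bounds second derivatives of conditional expectations, and this keeps the coefficients of these polynomials from escaping to distant sites. Hence $Y_T(v)$ is a limit of polynomials in $W$.

\section{Discussions}

\paragraph{The role of the KLS inequality}
Inequality \eqref{eq:kls} is a recent result, and our theorems depend on it. The proofs of Theorems~\ref{thm:strong} and~\ref{thm:jac} use it only for the finite marginals of $X$. They are therefore independent of \cite{BKL,BK} whenever these marginals are known to satisfy a uniform Poincar\'e inequality.

\paragraph{What remains open}
We do not treat nonunimodular graphs, where \eqref{eq:mtp} fails. We also do not claim that the factor is finitary, or that $X$ itself is isomorphic to an IID field. On some nonamenable groups, a factor of IID need not be isomorphic to one \cite{Popa}.

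\section{Conclusion}

For log-concave fields with unimodular symmetry, being a factor of IID is a property of the covariance alone, and amenability plays no role. The reverse diffusion supplies the factor map. The dimension-free stability of score-based sampling is what allows this map to survive the passage to infinite volume.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:suff} and~\ref{cor:gibbs}}
\label{app:main}

The mean of $X$ is an invariant configuration, so we may subtract it. We use two elementary facts.

First, if $(Z,Z')$ has an invariant law and $Z=\Phi(Z')$ almost surely, then $\gamma Z=\Phi(\gamma Z')$ almost surely. So $\Phi$ is automatically equivariant.

Second, \eqref{eq:mtp} implies that for invariant $\phi\ge0$,
\begin{equation}
\label{eq:swap}
\sum_u\phi(v,u)<\infty\ \text{ for all }v\quad\Longrightarrow\quad\sum_v\phi(v,u)<\infty\ \text{ for all }u .
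\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(iii) implies (iv).} Realize $X$ as the coordinate process on $\R^V$. Then $\Gamma$ acts orthogonally on $\ell^2(V)$ and on $L^2$, and the closure $\bar S$ of $S$ intertwines the two actions.

The operator $R=(\Id+\bar S^*\bar S)^{-1/2}$ commutes with $\Gamma$ and maps $\ell^2(V)$ bijectively onto the domain of $\bar S$. It satisfies $\|\bar SRa\|^2+|Ra|^2=|a|^2$. Define
\begin{equation}
\label{eq:tilde}
\tilde X_v=\bar SRe_v .
\end{equation}
The pair $(X,\tilde X)$ has an invariant law, and $\|\sum_va_v\tilde X_v\|\le|a|$. Each $\tilde X_v$ is an $L^2$ limit of linear combinations of coordinates of $X$, so $\tilde X$ is centered and log-concave.

Conversely, $X_v=\bar Se_v=\sum_u(R^{-1}e_v)_u\tilde X_u$. Hence $X$ and $\tilde X$ have the same closed linear span and generate the same $\sigma$-field.

Apply Theorem~\ref{thm:strong} to $\tilde X$. It gives IID Brownian motions $W$ with $\sigma(W)=\sigma(X,B)$. The definition of $W$ commutes with $\Gamma$, so $(X,B,W)$ has an invariant law. The first fact above now gives (iv).

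\emph{(iv) implies (i).} Compose the isomorphism with the projection onto $X$.

\emph{(i) implies (iii).} Let $X=\Phi(U)$. For a centered $Z\in L^2(\sigma(U))$, write $Z=\sum_\Delta Z^\Delta$ for its orthogonal Hoeffding decomposition over nonempty finite sets $\Delta\subset V$. The function
\[
\phi(v,u)=\sum_{\Delta\ni u}\frac{\|X_v^\Delta\|^2}{\#\Delta}
\]
is invariant, and $\sum_u\phi(v,u)=\|X_v\|^2$. By \eqref{eq:swap}, $\sum_v\|X_v^\Delta\|^2<\infty$ for each $\Delta$. If $Sa^n\to\xi$ and $|a^n|\to0$, then
\[
\|\xi^\Delta\|\le\limsup_n|a^n|\Big(\sum_v\|X_v^\Delta\|^2\Big)^{1/2}=0 .
\]
Thus $\xi=0$.

Finally, the Gaussian field in (ii) satisfies (A2). Applying the equivalence of (i) and (iii) to it shows that (ii) and (iii) are equivalent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
Let $Sa^n\to\xi$ with $|a^n|\to0$. Under the first hypothesis,
\[
\E[\xi X_u]=\lim_n\sum_va^n_v\Cov(X_v,X_u)=0\quad\text{for all }u .
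\]
Since $\xi$ lies in the closed span of the $X_u$, it vanishes.

For the second statement, deleting a fixed finite set of coordinates from every $a^n$ does not change the limit $\xi$. So $\xi$ is tail measurable. It is also centered, hence zero if the tail is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
Fix a finite set $\Delta$ and finite sets $\Lambda_n\uparrow V$ containing it. The conditional law of $X_\Delta$ given $X_{V\setminus\Lambda_n}$ is a marginal of a log-concave law, so it is log-concave. By backward martingale convergence and tail triviality, it converges weakly to the law of $X_\Delta$, almost surely. Hence (A2) holds, and Corollary~\ref{cor:suff} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:jac}}
\label{app:jac}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Let $|\theta|=1$, and first suppose $s\le t\le1$. Put $\theta_r=e^{(r-s)\Sigma}\theta$ and $\xi_r=J_{s,r}\theta-\theta_r$. Then $\xi_s=0$ and
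\[
\dot\xi_r=A_r\xi_r+(A_r-\Sigma)\theta_r .
\]
Apply Lemma~\ref{lem:stab}, expand the exponential, and use Minkowski's inequality. This gives
\begin{equation}
\label{eq:duh}
\|J_{s,t}\theta\|\le e+\sum_{k\ge0}\frac1{k!}\int_0^1\frac1r\,\|(A_r-\Sigma)\Sigma^k\theta\|\,dr .
\end{equation}
Each $\Sigma^k\theta$ is deterministic and has norm at most $1$. The integral of $r^{-2}$ over $[2^{-j-1},2^{-j}]$ is $2^j$. By the Cauchy--Schwarz inequality on these intervals and Lemma~\ref{lem:mis} below, each integral in \eqref{eq:duh} is at most
\[
\sum_{j\ge0}2^{j/2}\cdot5K\,2^{-j}\le18K .
\]
Hence $\|J_{s,t}\theta\|\le e(1+18K)\le52K$.

If $s\ge1$, then \eqref{eq:jac} follows from Lemma~\ref{lem:stab}. If $s<1<t$, write $J_{s,t}=J_{1,t}J_{s,1}$ and use the pathwise bound $t$ on the first factor.
\end{proof}

\subsection{Technical lemmas}

\begin{lem}
\label{lem:smooth}
Let $h:\R^n\to\R$ be Lipschitz, and put $g(x)=\E h(tx+B_t)$. Then $\E\nabla g(X)=\E[h(Y_t)B_t]$, and
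\[
\E|\nabla g(X)|^2\le t\,\|h(Y_t)\|^2,\qquad \E|\nabla^2g(X)|_{\HS}^2\le2t^2\|h(Y_t)\|^2 .
\]
\end{lem}

\begin{proof}
Differentiating the Gaussian density gives
\[
\nabla g(x)=\E[h(tx+B_t)B_t],\qquad \nabla^2g(x)=\E[h(tx+B_t)(B_t^{\otimes2}-t\,\Id)] .
\]
For a unit vector $\eta$, we have $\Var(\eta\cdot B_t)=t$. For a symmetric matrix $M$ with $|M|_{\HS}=1$, we have $\Var(B_t\cdot MB_t)=2t^2$. Apply the Cauchy--Schwarz inequality for fixed $x$, take the supremum over $\eta$ or $M$, and integrate in $x$.
\end{proof}

\begin{lem}
\label{lem:mis}
If $|\theta|\le1$ and $0<t\le1$, then $\int_0^t\|(A_r-\Sigma)\theta\|^2dr\le25K^2t^2$.
\end{lem}

\begin{proof}
Put $b=(\Id+t\Sigma)^{-1}\Sigma\theta$ and $h(y)=\theta\cdot m_t(y)-b\cdot y$. Thus $h$ is the $\theta$-component of the difference between the score of $Y_t$ and the Gaussian score with the same covariance. Let $\delta=\|h(Y_t)\|$, and let $g$ be as in Lemma~\ref{lem:smooth}.

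We have $\E h(Y_t)=0$. Since $\Cov(Y_t)=t(\Id+t\Sigma)$,
\[
\E[h(Y_t)Y_t]=t\Sigma\theta-t(\Id+t\Sigma)b=0 .
\]
This orthogonality and $\Sigma\preceq\Id$ have two consequences:
\[
\delta^2=\E[h(Y_t)\,\theta\cdot X]=\E[g(X)\,\theta\cdot X]\le\|g(X)\|,
\]
\[
|\E\nabla g(X)|=|\E[h(Y_t)B_t]|=t\,|\E[h(Y_t)X]|\le t\delta .
\]
Apply \eqref{eq:kls} to $g$, which is centered, and then to each $\partial_ig$. By Lemma~\ref{lem:smooth},
\[
\|g(X)\|^2\le K\big(|\E\nabla g(X)|^2+K\,\E|\nabla^2g(X)|_{\HS}^2\big)\le3K^2t^2\delta^2 .
\]
Therefore $\delta\le\sqrt3Kt$.

Now \eqref{eq:filter} with $f(x)=\theta\cdot x$, together with \eqref{eq:innov}, gives
\[
\int_0^t(A_r-\Sigma)\theta\cdot dW_r=h(Y_t)+(b-\Sigma\theta)\cdot Y_t+\int_0^t\Sigma\theta\cdot m_r(Y_r)\,dr .
\]
Since $|b-\Sigma\theta|\le t$ and $\Cov(Y_t)\preceq2\,\Id$, the three terms have $L^2$ norms at most $\sqrt3Kt$, $\sqrt2\,t$ and $t$. Their sum is at most $5Kt$, and the It\^o isometry completes the proof.
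\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}
\label{app:strong}

Fix finite sets $\Lambda_n\uparrow V$. Each marginal $X_{\Lambda_n}$ satisfies the hypotheses of Section~\ref{sec:pre}. Let $Y^n$ be the restriction of $Y$ to $\Lambda_n$, and let $(\F^n_t)$ be its filtration. Let $Q^n,m^n,W^n,A^n,J^n$ be the associated objects, and let $\Pi^n_k$ be the projection onto the $k$th Wiener chaos of $W^n$. Outside $\Lambda_n$, we extend vectors and $A^n$ by zero, and $J^n$ by the identity.

By martingale convergence, $m^n_t(Y^n_t)_v\to\E[X_v\mid\F_t]$ in $L^2$ for each $t$. The convergence also holds in $L^2(\Omega\times[0,T])$, by dominated convergence. This provides a predictable version of the limit and shows that
\begin{equation}
\label{eq:Wconv}
W^n_t(v)\to W_t(v)\quad\text{in }L^2 .
\end{equation}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Fix $o\in\{o_1,\dots,o_q\}$, $T>0$, and $0<\varepsilon<\min(T,1)$. Put
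\[
F=Y_T(o),\qquad M=L^2(T\vee1)^2/w_* ,
\]
and take $n$ with $o\in\Lambda_n$.

On $[\varepsilon,T]$, the drift $m^n_t$ is smooth and $\varepsilon^{-1}$-Lipschitz. Hence $F=\Psi(Y^n_\varepsilon,\omega)$, where $\Psi$ is the $o$-coordinate of the solution map of the reverse SDE and $\omega=(W^n_t-W^n_\varepsilon)_{t\in[\varepsilon,T]}$. The path $\omega$ is independent of $Y^n_\varepsilon$. The gradient of $\Psi$ in its first argument is $(J^n_{\varepsilon,T})^\top e_o$, and its Malliavin derivative at time $r$ is $(J^n_{r,T})^\top e_o$; see \cite[Sections 2.2 and 2.3]{Nua}.

Let $F^n=\E[F\mid\omega]$. Poincar\'e constants are subadditive under independent sums, so $Y^n_\varepsilon$ has Poincar\'e constant at most $K\varepsilon^2+\varepsilon\le2K\varepsilon$. Using this for fixed $\omega$ gives
\[
\|F-F^n\|^2\le2K\varepsilon\,\|(J^n_{\varepsilon,T})^\top e_o\|^2 .
\]
The chaos formula for the norm of the Malliavin derivative \cite[Section 1.2]{Nua} and Jensen's inequality give
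\[
\sum_kk\|\Pi^n_kF^n\|^2\le\int_\varepsilon^T\|(J^n_{r,T})^\top e_o\|^2dr .
\]
The integrand is at most $(T/\varepsilon)^2$, and $\int_0^\infty(r\vee1)^{-2}dr=2$. Lemma~\ref{lem:rows} below therefore yields
\begin{equation}
\label{eq:two}
\limsup_n\|F-F^n\|^2\le2KM\varepsilon,\qquad \limsup_n\sum_kk\|\Pi^n_kF^n\|^2\le2M .
\end{equation}

By Lemma~\ref{lem:chaos} below, $\|\Pi^n_kF\|\to\|\Pi_kF\|$ for every $k$. Write $\Pi_{\le N}=\sum_{k\le N}\Pi_k$, and likewise for $\Pi^n_{\le N}$. Since $F^n$ is a function of $W^n$, it is the sum of its chaos components. Thus \eqref{eq:two} gives
\[
\|F-\Pi_{\le N}F\|=\lim_n\|F-\Pi^n_{\le N}F\|\le\sqrt{2KM\varepsilon}+\sqrt{2M/N},
\]
\[
\Big(\sum_{k\le N}k\|\Pi_kF\|^2\Big)^{1/2}\le\sqrt{2NKM\varepsilon}+\sqrt{2M} .
\]
Let $\varepsilon\to0$ and then $N\to\infty$. We conclude that $Y_T(o)$ is $\sigma(W)$-measurable and that $\sum_kk\|\Pi_kY_T(o)\|^2\le2M$. By invariance, the same holds at every site.

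Since $Y_T(v)/T\to X_v$ in $L^2$ as $T\to\infty$, Fatou's lemma gives \eqref{eq:sob}. The same convergence shows that $\sigma(Y)=\sigma(X,B)$. Finally, $W$ is a function of $Y$ by definition, so $\sigma(W)=\sigma(Y)=\sigma(X,B)$.
\end{proof}

\subsection{Technical lemmas}

Let $\mathbb L=L^2(\Omega\times(0,\infty);\ell^2(V))$.

\begin{lem}
\label{lem:escape}
Let $f$ be a Lipschitz function of finitely many coordinates, and put $H^n_t=\nabla Q^n_tf(Y^n_t)$ for large $n$. Then $H^n_t$ converges in $L^2(\Omega;\ell^2(V))$ for every $t>0$, and $H^n$ converges in $\mathbb L$.
\end{lem}

\begin{proof}
We may assume that $f$ is $1$-Lipschitz. Work in one finite marginal, and let $M$ be symmetric with $|M|_{\HS}=1$. By \eqref{eq:bl}, $\Var_{t,y}f\le1/t$ and
\[
\Var_{t,y}\big((X-m_t)\cdot M(X-m_t)\big)\le\frac4t\,\E_{t,y}|M(X-m_t)|^2\le\frac4{t^2}.
\]
Hence \eqref{eq:der} gives, for all $n$ and $y$,
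\begin{equation}
\label{eq:bounds}
|\nabla Q^n_tf|\le t^{-1},\qquad |\nabla^2Q^n_tf|_{\HS}\le2t^{-3/2}.
\end{equation}

For $n\le n'$, view $D=Q^n_tf-Q^{n'}_tf$ as a function on $\R^{\Lambda_{n'}}$, and put $\delta=\|D(Y^{n'}_t)\|$. By martingale convergence, $\delta\to0$ as $n,n'\to\infty$.

Given $X$, the vector $Y^{n'}_t$ is Gaussian with covariance $t\,\Id$. Let $c_k$ be the conditional $L^2$ norm of the degree $k$ Hermite component of $D$. Then
\[
t\,\E[|\nabla D|^2\mid X]=\sum_kkc_k^2,\qquad t^2\,\E[|\nabla^2D|_{\HS}^2\mid X]=\sum_kk(k-1)c_k^2 .
\]
Use $k\le1+\sqrt{k(k-1)}$, the Cauchy--Schwarz inequality and \eqref{eq:bounds}, and then average over $X$. We obtain
\[
t\,\|H^n_t-H^{n'}_t\|^2\le\delta^2+4t^{-1/2}\delta .
\]
This proves the first claim.

By \eqref{eq:bounds} and dominated convergence, $H^n$ converges in $L^2(\Omega\times[\varepsilon,\infty);\ell^2(V))$ for each $\varepsilon>0$. For small times we use a variance contraction argument, as in \cite{KO}. Let $h=Q^n_\varepsilon f-\E f(X)$, and let $g$ be as in Lemma~\ref{lem:smooth} with $t=\varepsilon$. That lemma and \eqref{eq:kls} give
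\[
\|h(Y^n_\varepsilon)\|^2=\Cov(f(X),g(X))\le\sqrt{K\varepsilon\,\Var f(X)}\;\|h(Y^n_\varepsilon)\| .
\]
By \eqref{eq:filter}, $\int_0^\varepsilon\|H^n_t\|^2dt=\|h(Y^n_\varepsilon)\|^2\le K\varepsilon\,\Var f(X)$, uniformly in $n$. This proves the second claim.
\end{proof}

\begin{lem}
\label{lem:rows}
For $0<s\le t$ and each $i$,
\[
\lim_n\|(J^n_{s,t})^\top e_{o_i}\|^2\le\frac{L^2}{w_*}\Big(\frac{t\vee1}{s\vee1}\Big)^2 .
\]
\end{lem}

\begin{proof}
Put $A_r(u,v)=\Cov(X_u,X_v\mid\F_r)$. By martingale convergence, $A^n_r(u,v)\to A_r(u,v)$ in $L^1$. So $A_r$ is almost surely a symmetric operator on $\ell^2(V)$ with $0\preceq A_r\preceq\Id/r$.

Lemma~\ref{lem:escape} with $f(x)=x_v$ gives $\|(A^n_r-A_r)e_v\|\to0$, and it provides a version of $A$ that is jointly measurable in time and chance. Consequently,
\begin{equation}
\label{eq:strongA}
\|(A^n_r-A_r)Z\|\to0\qquad\text{for every }Z\in L^2(\Omega;\ell^2(V)).
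\end{equation}
Indeed, this is immediate for bounded $Z$ supported on a fixed finite set. Such $Z$ are dense, and the operators are uniformly bounded.

Define
\[
J_{s,t}=\Id+\sum_{k\ge1}\int_{s<r_1<\dots<r_k<t}A_{r_k}\cdots A_{r_1}\,dr_1\cdots dr_k .
\]
The same series with $A^n$ gives $J^n_{s,t}$. The transposes are obtained by reversing the products. In all these series, the $k$th integrand has norm at most $s^{-k}$. Applying \eqref{eq:strongA} repeatedly and using dominated convergence, we get
\[
J^n_{s,t}e_v\to J_{s,t}e_v,\qquad (J^n_{s,t})^\top e_v\to J_{s,t}^\top e_v\qquad\text{in }L^2(\Omega;\ell^2(V)).
\]

The definition of $A_r$ does not involve the sets $\Lambda_n$ and commutes with $\Gamma$. So $\phi(u,v)=\E[J_{s,t}(u,v)^2]$ is invariant. By \eqref{eq:mtp} and Theorem~\ref{thm:jac},
\[
\sum_iw_i\|J_{s,t}^\top e_{o_i}\|^2=\sum_iw_i\|J_{s,t}e_{o_i}\|^2=\lim_n\sum_iw_i\|J^n_{s,t}e_{o_i}\|^2\le L^2\Big(\frac{t\vee1}{s\vee1}\Big)^2 .
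\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:int}
Let $H\in\mathbb L$ be $(\F_t)$-predictable. Let $H^n\in\mathbb L$ be $(\F^n_t)$-predictable and supported on $\Lambda_n$. Then $H^n\to H$ in $\mathbb L$ if and only if $\int_0^\infty H^n\cdot dW^n\to\int_0^\infty H\cdot dW$ in $L^2$.
\end{lem}

\begin{proof}
Let $H'$ be a finite sum of terms $\zeta1_{(a,b]}e_v$, with $\zeta$ bounded and $\F^{n_0}_a$-measurable for some $n_0$. Such processes are dense among the predictable elements of $\mathbb L$. For large $n$, the It\^o isometries for $W^n$ and $W$ show that the two quantities
\[
\|H^n-H\|_{\mathbb L}\qquad\text{and}\qquad\Big\|\int H^n\cdot dW^n-\int H\cdot dW\Big\|
\]
differ by at most
\[
2\|H-H'\|_{\mathbb L}+\Big\|\int H'\cdot dW^n-\int H'\cdot dW\Big\| .
\]
The last term tends to zero by \eqref{eq:Wconv}, and the first can be made arbitrarily small.
\end{proof}

\begin{lem}
\label{lem:rep}
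Every $G\in L^2(\F_\infty)$ can be written as $G=\E G+\int_0^\infty\partial G\cdot dW$ with a predictable $\partial G\in\mathbb L$. The same holds for $(\F^n_t)$ and $W^n$, where we write $\partial^nG$ for the integrand.
\end{lem}

\begin{proof}
Let $f$ be a bounded Lipschitz function of finitely many coordinates. Letting $t\to\infty$ in \eqref{eq:filter} gives $f(X)=\E f(X)+\int H^n\cdot dW^n$. By Lemmas~\ref{lem:escape} and~\ref{lem:int},
\[
f(X)=\E f(X)+\int_0^\infty H\cdot dW
\]
for a predictable $H\in\mathbb L$.

The stochastic integrals form a closed subspace of $L^2$. Let $G\in L^2(\F_\infty)$ be orthogonal to this subspace and to the constants. We must show that $G=0$.

Put $N_t=\E[G\mid\F_t]$, so that $N_0=0$. For $0\le s<t$ and bounded $\F_s$-measurable $\zeta$,
\[
\E[(N_t-N_s)\zeta f(X)]=\E\Big[G\int_s^t\zeta H\cdot dW\Big]=0 .
\]
The products $\zeta f(X)$ span a dense subspace of $L^2(\F_s\vee\sigma(X))$. Hence $N$ is also a martingale for the filtration $\F_t\vee\sigma(X)=\sigma(X,(B_r)_{r\le t})$. By It\^o's representation theorem in this filtration, $N_t=\int_0^t\psi\cdot dB$ for some $\psi$. In particular, $N$ has a continuous version.

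Since $G$ is orthogonal to every $\zeta\,(W_t(v)-W_s(v))$, the product $NW(v)$ is an $(\F_t)$-martingale. Thus $[N,W(v)]=0$. Quadratic covariation does not depend on the filtration, and $W(v)-B(v)$ has finite variation. Therefore $\int_0^t\psi_r(v)\,dr=[N,B(v)]_t=0$ for all $t$ and $v$. Hence $N=0$ and $G=0$.

The proof for a finite marginal is the same, with no limit needed in the first step.
\end{proof}

\begin{lem}
\label{lem:chaos}
Suppose that $G^n\in L^2(\F^n_\infty)$ and $G^n\to G$ in $L^2$, possibly along a subsequence. Then $\|\Pi^n_kG^n\|\to\|\Pi_kG\|$ along that subsequence, for every $k\ge0$.
\end{lem}

\begin{proof}
The chaos of order $k+1$ consists of the integrals $\int H\cdot dW$ in which each $H_t(v)$ is a $k$-fold iterated integral, with deterministic kernel, over times before $t$. The variable $(\partial G)_t(v)$ is $\F_t$-measurable, so it is orthogonal to iterated integrals whose last time exceeds $t$. The It\^o isometry therefore gives
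\begin{equation}
\label{eq:rec}
\|\Pi_{k+1}G\|^2=\sum_v\int_0^\infty\big\|\Pi_k\big((\partial G)_t(v)\big)\big\|^2dt .
\end{equation}
The same identity holds for $\Pi^n$ and $\partial^n$.

We argue by induction on $k$. The case $k=0$ is convergence of the means. Assume the claim for $k$. By Lemmas~\ref{lem:rep} and~\ref{lem:int}, $\partial^nG^n\to\partial G$ in $\mathbb L$. Hence every subsequence has a further subsequence with two properties:
\begin{itemize}
\item $(\partial^nG^n)_t(v)\to(\partial G)_t(v)$ in $L^2(\Omega)$ for almost every $(t,v)$;
\item the functions $(t,v)\mapsto\|(\partial^nG^n)_t(v)\|^2$ have an integrable majorant.
\end{itemize}
Apply the induction hypothesis at each such $(t,v)$, and use dominated convergence in \eqref{eq:rec}. This proves the claim for $k+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:split}}
\label{app:split}

We use the cumulant bound of \cite[Sections 1 and 4--6]{BKL}. For each $m\ge2$ there is a constant $c_m$ such that the $m$th cumulant tensor of any isotropic log-concave vector, in any dimension, satisfies
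\begin{equation}
\label{eq:cum}
|\kappa_m(\theta,\cdot,\dots,\cdot)|_{\HS}^2\le c_m|\theta|^2\qquad\text{for all }\theta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\mathcal H$ be the closed span of the $X_v$, and let $\mathcal G$ be the closure of the graph of $S$. Then $\mathcal H_s=\{\xi:(0,\xi)\in\mathcal G\}$ is closed and $\Gamma$-invariant. Its elements are tail measurable, as shown in the proof of Corollary~\ref{cor:suff}.

Let $P$ be the projection onto $\mathcal H_s$. For finitely supported $a$, the pair $(a,(\Id-P)Sa)$ lies in $\mathcal G$. So if $|a^n|\to0$ and $(\Id-P)Sa^n\to\xi$, then $\xi\in\mathcal H_s\cap\mathcal H_s^\perp=\{0\}$. Thus $X^r$ has closable covariance. It is invariant and log-concave, so it is a factor of IID by Theorem~\ref{thm:main}.

It remains to prove independence. Let $\tilde X$ be the field \eqref{eq:tilde} built from $X^r$. Its closed span is $\mathcal H_r=\mathcal H\ominus\mathcal H_s$. Since $\|\sum_ua_u\tilde X_u\|\le|a|$, duality gives
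\begin{equation}
\label{eq:bessel}
\sum_u\E[\zeta\tilde X_u]^2\le\|\zeta\|^2\qquad\text{for all }\zeta\in\mathcal H .
\end{equation}

Every finite family in $\mathcal H$ is jointly log-concave. Hence all $L^p$ norms with $1\le p<\infty$ are equivalent on $\mathcal H$, and the joint cumulant $\kappa_m$ is a continuous multilinear form there. Let $(\eta_j)$ be an orthonormal basis of $\mathcal H$. Its finite subfamilies are isotropic, so \eqref{eq:cum} extends to $\mathcal H$. Put
\[
\phi(v,u)=\sum_{j_3,\dots,j_m}\kappa_m(X_v,\tilde X_u,\eta_{j_3},\dots,\eta_{j_m})^2 .
\]
This sum does not depend on the basis, so $\phi$ is invariant. By \eqref{eq:bessel} and \eqref{eq:cum}, $\sum_u\phi(v,u)\le c_m\|X_v\|^2$. By \eqref{eq:swap}, $\sum_v\phi(v,u)<\infty$.

If $Sa^n\to\xi$ with $|a^n|\to0$, it follows that
\[
|\kappa_m(\xi,\tilde X_u,\eta_{j_3},\dots,\eta_{j_m})|\le\limsup_n|a^n|\Big(\sum_v\phi(v,u)\Big)^{1/2}=0 .
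\]
So every joint cumulant with one argument in $\mathcal H_s$ and another in $\mathcal H_r$ vanishes. A log-concave vector has a finite Laplace transform near the origin, so its cumulants determine its law. Therefore $X^r$ and $X^s$ are independent.
\end{proof}

\end{document}
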